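\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\PD}{\mathcal P_{\le D}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Learning Parity with Constant Noise Is Hard under Circular LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

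\begin{document}
\maketitle

\begin{abstract}
We give a reduction from a lattice problem to learning parity with noise (LPN) at constant noise rate. A polynomial-time algorithm for LPN, at any fixed positive noise rate, would recover the secret key of the Gentry--Sahai--Waters homomorphic encryption scheme in dimension $\ell$ from its public and evaluation keys in time $2^{\tilde O(\sqrt\ell)}$. If this circular form of learning with errors (LWE) is exponentially hard, then LPN in dimension $n$ requires time $n^{\Omega(\log n/(\log\log n)^3)}$, and it requires superpolynomial time down to noise rate $n^{-1/(\log\log n)^2}$. Without circularity, we obtain hardness of LPN only at noise rates tending to $1/2$. We also show that, under exponential hardness of plain LWE, the Statistical Query lower bound of Sinen for smoothed agnostic learning of Boolean halfspaces holds for all algorithms, up to logarithmic factors in the exponent.
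\end{abstract}

\section{Introduction}

In learning with classification noise, introduced by Angluin and Laird~\cite{AL88}, each label is flipped independently with a fixed probability. Kearns~\cite{Kea98} showed that every Statistical Query (SQ) algorithm tolerates such noise, and that parity functions cannot be learned efficiently in the SQ model. Noiseless parities are easy to learn by Gaussian elimination. Noisy parities are therefore the basic test of whether an SQ lower bound reflects a real computational obstacle.

\begin{definition}[Learning parity with noise]
Let $\eta\in[0,1/2)$ and $t\in\F_2^n$. The distribution $\mathcal D_{t,\eta}$ is the law of $(x,\ip{x,t}+e)$, where $x\in\F_2^n$ is uniform and $e$ is an independent bit with $\Pr[e=1]=\eta$. An algorithm \emph{solves} $\LPN_{n,\eta}$ if, for uniformly random $t$, it recovers $t$ with probability at least $2/3$ from independent samples of $\mathcal D_{t,\eta}$. The number of samples is limited only by the running time.
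\end{definition}

For constant $\eta$, the fastest known algorithm takes time $2^{O(n/\log n)}$~\cite{BKW03}. Hardness of LPN is a standard assumption in cryptography~\cite{BFKL93,Ale03}. In its dense and sparse forms, it is also a main source of lower bounds for learning under uniform and Gaussian marginals~\cite{KKMS08,FGKP09,KK14}.

Our starting point is the recent work of Sinen~\cite{Sin26}. It shows that $L^1$ polynomial regression is nearly optimal among SQ algorithms for smoothed agnostic learning of Boolean halfspaces, and notes that parities already produce the same exponent. It ends by asking whether algorithms outside the SQ model can do better, both for that problem and for agnostic learning in general. Assuming that LPN is hard gives only a partial answer, because this assumes the SQ barrier in its defining example. One would like to derive the barrier from an independent source of hardness. Lattice problems are the natural candidate, since LWE was introduced as an analogue of LPN with a large modulus~\cite{Reg09}. This leads to the following question.
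\begin{center}
\textit{Does the hardness of LPN at constant noise rate follow from a standard lattice assumption?}
\end{center}

\paragraph{Lattice Assumptions.}
Fully homomorphic encryption from LWE publishes an encryption of the secret key under itself~\cite{Gen09}. The assumption that this is safe is called circular security; see~\cite{MV24} for a survey. We use it for the scheme of Gentry, Sahai and Waters~\cite{GSW13}, and we only need key recovery to be hard.

Let $q$ be a power of two, $L:=\ell\log_2q$ and $w:=(\ell+1)\log_2q$. Let $G:=I_{\ell+1}\otimes(1,2,4,\dots,q/2)\in\Z_q^{(\ell+1)\times w}$.

\begin{definition}[Circular LWE]\label{def:circ}
The parameters $(\ell,q,B)$ are \emph{admissible} if $B\ge1$ and $q\ge24L^2B$. Let $s\in\Z_q^\ell$, let $u\in\{0,1\}^L$ list the binary digits of $s$, and put $\bar s:=(-s,1)$. An \emph{instance} with secret $s$ consists of $A\in\Z_q^{\ell\times3L}$, $p\in\Z_q^{3L}$ and $C_1,\dots,C_L\in\Z_q^{(\ell+1)\times w}$ such that
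\[
p^\top=s^\top A+e^\top,\qquad \bar s^\top C_i=u_i\,\bar s^\top G+e_i^\top\quad(1\le i\le L),
\]
where all entries of $e,e_1,\dots,e_L$ lie in $[-B,B]$. The task is to find $s$.
\end{definition}

Here $(A,p)$ is the public key and $(C_i)$ is the evaluation key. In the usual distribution on instances, $s$, $A$ and the first $\ell$ rows of each $C_i$ are uniform, and the errors are independent truncated discrete Gaussians. One may take $q\approx\ell^4$, standard deviation $\sqrt\ell$ and $B=\ell$. The best attacks known to us for these parameters take time $2^{\Theta(\ell)}$.

\begin{assumption}[Exponential hardness of circular LWE]\label{as:circ}
There are $c>0$, admissible parameters with $q\le\poly(\ell)$, and distributions on instances in which $A$ is uniform, such that for all large $\ell$ no algorithm running in time $2^{c\ell}$ finds $s$ with probability at least $1/2$.
\end{assumption}

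Our secondary results use plain LWE. Write $\T:=\mathbb R/\Z$.

\begin{assumption}[Exponential hardness of LWE]\label{as:lwe}
Let $q$ be the least prime above $\ell^3$ and let $\alpha:=\ell^{-2}$. For a uniform secret $s\in\Z_q^\ell$, an LWE sample is $(a,\ip{a,s}/q+e)\in\Z_q^\ell\times\T$, with $a$ uniform and $e\sim\mathcal N(0,\alpha^2)$. There is $c>0$ such that, for all large $\ell$, no algorithm running in time $2^{c\ell}$ distinguishes LWE samples from uniform samples with advantage $2^{-c\ell}$.
\end{assumption}

Assumption~\ref{as:lwe} is supported by Regev's quantum reduction from worst-case lattice problems with polynomial approximation factors~\cite{Reg09}. No such reduction is known for Assumption~\ref{as:circ}.

\paragraph{Our contribution.}
We answer the question above positively, for circular LWE.

\begin{theorem}[informal version of Theorems~\ref{thm:reduction} and~\ref{thm:lpn}]\label{thm:main}
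Under Assumption~\ref{as:circ}, for every constant $\eta\in(0,1/2)$, solving $\LPN_{n,\eta}$ requires time
\[
n^{\Omega(\log n/(\log\log n)^3)}.
\]
It requires superpolynomial time whenever $\eta\ge n^{-1/(\log\log n)^2}$.

Unconditionally, a polynomial-time algorithm for LPN at any constant rate $\eta>0$ solves circular LWE, for all admissible parameters with $q\le\poly(\ell)$, in time $2^{O(\sqrt\ell\log^{3/2}\ell)}$.
\end{theorem}

Thus hardness $2^{\ell^{0.51}}$ for circular LWE already rules out polynomial-time algorithms for LPN. The reduction is classical. For almost every $A$, it works for every secret, all errors and every evaluation key. Since the number of samples is unrestricted, the lower bound also applies to decoding random binary linear codes of any fixed rate over the binary symmetric channel.

The second theorem records what we can prove without circularity. In $\sigma$-smoothed agnostic learning of halfspaces~\cite{KM25,Sin26}, the learner receives pairs $(X,Y)$ with $X$ uniform on $\{\pm1\}^n$. With probability $2/3$ it must output a hypothesis of error at most $\opt_\sigma+\eps$. Here $\opt_\sigma$ is the least error of a halfspace whose input bits are first flipped independently with probability $\sigma$. Put $\Lambda:=\log(1+\sigma/\eps^2)/\sigma$, and $\Lambda:=1/\eps^2$ if $\sigma=0$.

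\begin{theorem}\label{thm:plain}
Under Assumption~\ref{as:lwe}, the following hold for large $n$.
\begin{enumerate}[label=(\roman*)]
\item For $2\le k\le\log_2n$, recovering an arbitrary $t$ of Hamming weight $k$ from $\mathcal D_{t,\eta}$ with $\eta=(1-2^{-k})/2$ requires time $n^{\Omega(k/\log\log n)}$.
\item Let $\sigma\in[0,0.499]$, $\eps\ge1/n$ and $\Lambda_0\le\Lambda\le n^{1/4}$, where $\Lambda_0$ is an absolute constant. Then $\sigma$-smoothed agnostic learning of halfspaces requires time
\[
n^{\Omega\left(\Lambda/(\log\Lambda\cdot\log(\Lambda\log n))\right)}.
\]
\end{enumerate}
\end{theorem}

By (i), parities cannot be learned in time $\poly(n,1/(1-2\eta))$. The bound in (ii) should be compared with the SQ lower bound $n^{\Omega(\Lambda)}$ and the regression upper bound $n^{O(\log(1/\eps)/\sigma)}$ of~\cite{Sin26}, which agree when $\eps\le\sigma$. It is superpolynomial once $\Lambda\ge(\log\log n)^{1.01}$.

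\section{Related Work}

Earlier worst-case foundations for LPN start from other decoding problems. Brakerski, Lyubashevsky, Vaikuntanathan and Wichs~\cite{BLVW19} reduce a nearest codeword problem with error rate $O(\log^2n/n)$ to LPN with noise rate $1/2-1/\poly(n)$. Yu and Zhang~\cite{YZ21} reach constant noise from subexponential assumptions on low-noise decoding. Aggarwal et al.~\cite{AGNTV26} reach inverse-polynomial noise by assuming that two tasks associated with one code are simultaneously hard, and Geier and Vasudevan~\cite{GV26} extend this to worst-case errors. These results are incomparable with ours. We know of no earlier reduction from LWE, with or without circularity, to LPN with constant noise.

Several ingredients of Theorem~\ref{thm:main} are known. Lemma~\ref{lem:eval} is bootstrapping~\cite{Gen09} with branching programs, as in~\cite{BV14,AP14,CGGI20}. Lemma~\ref{lem:poly} combines modulus switching~\cite{BV11} with Lucas' theorem, and its degree is that of the probabilistic polynomials of Alman and Williams~\cite{AW15}. Treating monomials in an LWE secret as new unknowns goes back to Arora and Ge~\cite{AG11}. Lemma~\ref{lem:isolate} is the random projection argument of Feldman, Gopalan, Khot and Ponnuswami~\cite{FGKP09}, stated for distributions of bounded density. The new step is Lemma~\ref{lem:dense}, which uses the evaluation key to give the linearized equations almost full entropy. Closest in spirit is Brakerski's observation that homomorphic evaluation amplifies learning attacks on a decryption function~\cite{Bra13}. In the other direction, LPN itself yields circular-secure encryption~\cite{ACPS09}.

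\paragraph{Lower bounds from plain LWE.}
Theorem~\ref{thm:plain} rests on the hardness of LWE with sparse secrets, due to Gupte, Vafa and Vaikuntanathan~\cite{GVV22}, who build on Micciancio~\cite{Mic18}. We add only the passage to the hypercube. Under Gaussian marginals, lattice-based hardness of agnostically learning halfspaces was shown in~\cite{DKR23,Tie23}. The bound of~\cite{DKR23} uses a weaker, subexponential assumption and requires $\eps\le(\log n)^{-1/2-\Omega(1)}$. Vardi~\cite{Var26} recently derived hardness of learning juntas and decision trees from subexponential LWE.

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are natural unless a base is shown. For $v\in\Z_q$, $|v|$ is the absolute value of its representative in $(-q/2,q/2]$. Algorithms are randomized and may be non-uniform, although the reductions are uniform given the parameters. A running time $T$ is at least the length of one sample and includes the time to evaluate a hypothesis. We stop a time-$T$ algorithm after $T$ steps on every input. Real numbers occur only in the proof of Theorem~\ref{thm:plain}, where polynomially many bits of precision suffice.

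An algorithm solving $\LPN_{n,\eta}$ may be assumed to succeed for \emph{every} $t$: add $\ip{x,t'}$ to all labels for one uniform $t'$. It also solves $\LPN_{N,\eta}$ for $N\le n$: append random coordinates.

\paragraph{Polynomials as examples.}
Let $\PD$ be the space of multilinear polynomials over $\F_2$ in $L$ variables of degree at most $D$. It has dimension $N+1$, where $N:=\sum_{i=1}^D\binom Li$. We identify $v\in\PD$ with $(x,y)\in\F_2^N\times\F_2$, where $y$ is the constant term and $x$ lists the other coefficients. Let $t(u)\in\F_2^N$ list the values at $u$ of the non-constant monomials. Then
\begin{equation}\label{eq:lin}
v(u)=0\quad\Longleftrightarrow\quad y=\ip{x,t(u)}.
\end{equation}
Given $\eta\in(0,1/2)$, we always take $D$ to be the least power of two with
\begin{equation}\label{eq:D}
D^2\ge8(L+1)\log(2/\eta).
\end{equation}
Admissibility forces $L\ge8$, so $D\le6\sqrt{L\log(2/\eta)}$.

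\paragraph{Ciphertexts.}
A pair $(a,b)\in\Z_q^\ell\times\Z_q$ \emph{encrypts} a bit $\mu$ with noise at most $\beta$ if $|b-\ip{a,s}-\mu q/2|\le\beta$. From $(a,b)$ one computes $d_0,\dots,d_L\in\{0,\dots,q-1\}$ such that
\begin{equation}\label{eq:dec}
b+q/4-\ip{a,s'}\equiv d_0+\sum_{i=1}^Ld_iu'_i\pmod q
\end{equation}
for every $s'\in\Z_q^\ell$ with binary digits $u'$. Define $\Dec_{a,b}(u')$ to be $1$ if this residue lies in $[q/2,q)$, and $0$ otherwise. If $(a,b)$ encrypts $\mu$ with noise at most $q/8$, then $\Dec_{a,b}(u)=\mu$.

\paragraph{Good matrices.}
We call $A\in\Z_q^{\ell\times3L}$ \emph{good} if
\begin{enumerate}[label=(G\arabic*),leftmargin=3.5em]
\item $\Pr_r[Ar=a]\le2q^{-\ell}$ for every $a\in\Z_q^\ell$, where $r\in\{0,1\}^{3L}$ is uniform, and
\item $\|d^\top A\|_\infty\ge q/4$ for every nonzero $d\in\Z_q^\ell$.
\end{enumerate}
A uniform $A$ is good with probability at least $1-2^{1-L}$ (Lemma~\ref{lem:good}).

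\section{Technical Overview}

We state the four lemmas behind Theorem~\ref{thm:main} and explain how they fit together. Full proofs are in Appendix~\ref{app:proofs}. Until Section~\ref{sec:plain}, fix admissible parameters and an instance with secret $s$ and digits $u$.

By~\eqref{eq:lin}, an LPN sample with secret $t(u)$ is a polynomial that vanishes at $u$ with probability $1-\eta$ and is otherwise uniformly random. We have to produce such polynomials without knowing $u$.

\subsection{Low-Degree Decryption}

Rounding a ciphertext at random from modulus $q$ to modulus $2D$ introduces an error of order $\sqrt L$, which rarely changes the decrypted bit. The top bit of a linear form modulo $2D$ has degree at most $D$ over $\F_2$. This gives the following.

\begin{lemma}[Low-degree decryption]\label{lem:poly}
From any pair $(a,b)$ and any $\omega\in\{0,\dots,q-1\}^{L+1}$, one can compute in time $\poly(N,q)$ a polynomial $h_{a,b,\omega}\in\PD$ with the following property. If $(a,b)$ encrypts $\mu$ with noise at most $q/8$ and $\omega$ is uniform, then $\Pr[h_{a,b,\omega}(u)\ne\mu]\le\eta$.
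\end{lemma}

Applied to encryptions of zero, the lemma gives noisy linear equations for $t(u)$. For constant $\eta$ and $q\le\poly(\ell)$, the dimension is $N=2^{\tilde O(\sqrt\ell)}$. These equations are far from uniform, since each is determined by $\poly(\ell)$ bits, so an LPN algorithm may fail on them. Adding equations together does not help. A sum needs $N/\poly(\ell)$ terms to have enough entropy, and then the noise is overwhelming.

\subsection{Masking with the Evaluation Key}

The evaluation key lets us encrypt the value at $u$ of any polynomial.

\begin{lemma}[Homomorphic evaluation]\label{lem:eval}
Given the instance and $z\in\PD$, one can deterministically compute, in time $\poly(N,q)$, a pair that encrypts $z(u)$ with noise at most $LwB$.
\end{lemma}

Now choose $z\in\PD$ uniformly, encrypt $z(u)$, and re-randomize the ciphertext with the public key. Let $h$ be the decryption polynomial of the result. Then $h(u)=z(u)$ with probability at least $1-\eta$, so $z+h$ usually vanishes at $u$. After re-randomization, only the last coordinate of the ciphertext carries appreciable information about $z$. Hence $z$ masks $h$, and $z+h$ has almost full entropy.

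\begin{lemma}[Dense equations]\label{lem:dense}
If $A$ is good, then in time $\poly(N,q)$ one can sample $v\in\PD$ such that
\[
\Pr[v(u)\ne0]\le\eta\qquad\text{and}\qquad\Pr[v=v_0]\le2q\cdot2^{-(N+1)}\quad\text{for all }v_0\in\PD.
\]
\end{lemma}

This is where circularity enters. The mask must be a polynomial in the same variables as $h$, so the encrypted value must depend on the key that encrypts it.

\subsection{Reduction to Independent Noise}

The samples of Lemma~\ref{lem:dense} need not be exactly uniform, and their noise may depend on the example. However, bounded density means bounded total Fourier weight. A random projection can therefore isolate the one Fourier coefficient that matters.

\begin{lemma}[Isolation, after~\cite{FGKP09}]\label{lem:isolate}
Suppose $\LPN_{N,\eta}$ can be solved in time $T$. Let $\mathcal D$ be a distribution on $\F_2^N\times\F_2$ whose point probabilities are at most $\Gamma2^{-(N+1)}$, and let $t$ satisfy $\Pr_{\mathcal D}[y\ne\ip{x,t}]\le\eta$. Then in time $\poly(T,\Gamma)$, using samples of $\mathcal D$, one can output a list that contains $t$ with probability at least $0.9$.
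\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:isolate} to the sampler of Lemma~\ref{lem:dense}. The list contains $t(u)$, whose degree-one coordinates are the digits of $s$, and the public key identifies the correct candidate. For constant $\eta$ we have $\log N=O(\sqrt\ell\log^{3/2}\ell)$. An LPN algorithm in dimension $n$ therefore breaks circular LWE in dimension $\Omega(\log^2n/(\log\log n)^3)$, with polynomial overhead.
\end{proof}

\begin{remark}
Gaussian elimination cannot replace the LPN algorithm. If $D\le L$, then $N+1\ge2^D$, and~\eqref{eq:D} cannot hold with $\eta\le1/N$.
\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:plain}}\label{sec:plain}

For $J\in[m]^k$, let $\mathcal S_J$ be the law of $(W,\xi)$, where $W\in\T^{k\times m}$ is uniform and
\[
\xi=\sum_{j=1}^kW_{j,J_j}+E,\qquad E\sim\mathcal N(0,1/100)\text{ independent of }W.
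\]

\begin{lemma}[Sparse sums, after~\cite{GVV22}]\label{lem:sum}
Under Assumption~\ref{as:lwe}, let $m$ be large, $2\le k\le m$, and let $J$ be uniform. Distinguishing samples of $\mathcal S_J$ from uniform samples with advantage $1/4$ requires time $m^{\Omega(k/\log(k\log m))}$.
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:plain}]
For (i), keep the top bit of each entry of $W$. The discarded bits act as independent label noise. For (ii), encode each entry in the Hamming weight, modulo $O(\sqrt k)$, of a block of uniform bits. The label then correlates with a wave of frequency $O(\sqrt{k\log k})$ in the normalized sum of the hidden blocks. Smoothing damps this wave by $e^{-O(\sigma k\log k)}$. Writing the wave as a combination of thresholds gives a halfspace with smoothed correlation $4\eps$, for some $k=\Theta(\Lambda/\log\Lambda)$.
\end{proof}

\section{Conclusion and Future Directions}

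Under a quantitative form of the assumption behind fully homomorphic encryption, the SQ barrier for noisy parities cannot be bypassed in polynomial time at any constant noise rate.

Three limitations remain. First, we do not obtain constant noise from plain LWE, and hence not from worst-case lattice problems. This seems to require a replacement for Lemma~\ref{lem:dense}. Second, the lower bound is only quasi-polynomial, and it does not reach the noise rate $n^{-1/2}$ used for public-key encryption~\cite{Ale03}. Both restrictions come from the number of monomials in Lemma~\ref{lem:poly}. Third, Theorem~\ref{thm:plain} says nothing when $k$ or $\Lambda$ is constant. Removing its $\log\log n$ loss would extend it to that range.

\appendix
\numberwithin{equation}{section}

\section{Some Facts about Distributions and Binomial Coefficients}

\subsection{Fourier Coefficients and Hashing}

For a distribution $\mathcal D$ on a finite abelian group $\mathsf G$ and a character $\chi$, put $\widehat{\mathcal D}(\chi):=\E_{\mathcal D}[\chi]$. Parseval's identity and the Cauchy--Schwarz inequality give
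\begin{equation}\label{eq:fourier}
\sum_\chi|\widehat{\mathcal D}(\chi)|^2=|\mathsf G|\sum_g\mathcal D(g)^2,\qquad
4\,d_{\mathrm{TV}}(\mathcal D,\mathcal D')^2\le\sum_\chi|\widehat{\mathcal D}(\chi)-\widehat{\mathcal D'}(\chi)|^2.
\end{equation}

Let $f:\mathcal X\to\mathsf G$ be a random map with $\Pr[f(r)=f(r')]=1/|\mathsf G|$ for all $r\ne r'$. Let $\mathcal D_f$ be the law of $f(r)$ for uniform $r$. Counting collisions gives the leftover hash lemma:
\begin{equation}\label{eq:hash}
\E_f\sum_g\bigl(\mathcal D_f(g)-|\mathsf G|^{-1}\bigr)^2\le\frac1{|\mathcal X|},\qquad
\E_f\,d_{\mathrm{TV}}(\mathcal D_f,\mathrm{Unif})\le\frac12\sqrt{|\mathsf G|/|\mathcal X|}.
\end{equation}

\begin{lemma}\label{lem:good}
A uniform $A\in\Z_q^{\ell\times3L}$ is good with probability at least $1-2^{1-L}$.
\end{lemma}

\begin{proof}
Recall that $q^\ell=2^L$. For distinct binary $r,r'$, the vector $r-r'$ has an entry $\pm1$, so $A(r-r')$ is uniform. If (G1) fails, the sum in~\eqref{eq:hash} exceeds $q^{-2\ell}$. By Markov's inequality, this has probability at most $2^{2L-3L}$.

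For $d\ne0$, the entries of $d^\top A$ are independent and uniform on a nontrivial subgroup of $\Z_q$. This subgroup contains $q/2$, and at most one of $v,v+q/2$ has absolute value below $q/4$. By a union bound over $d$, (G2) fails with probability at most $2^{L-3L}$.
\end{proof}

\subsection{Binomial Coefficients Modulo Two}

\begin{lemma}\label{lem:lucas}
Let $D$ be a power of two and let $c_0,\dots,c_L\ge0$ be integers. For $u'\in\{0,1\}^L$, let $h(u')=1$ if $(c_0+\sum_ic_iu_i')\bmod2D$ is at least $D$, and $h(u')=0$ otherwise. Then $h\in\PD$.
\end{lemma}

\begin{proof}
By Lucas' theorem, $\binom XD$ is odd exactly when $X\bmod2D$ is at least $D$. By Vandermonde's identity,
\[
\binom{c_0+\sum_ic_iu'_i}{D}=\sum_{j_0+\dots+j_L=D}\binom{c_0}{j_0}\prod_{i\ge1:\,j_i>0}\binom{c_i}{j_i}u'_i ,
\]
and each product involves at most $D$ variables.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

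\subsection{Proof of Lemma~\ref{lem:poly}}

Let $d_0,\dots,d_L$ be as in~\eqref{eq:dec}, and put $c_i:=\lfloor(2Dd_i+\omega_i)/q\rfloor$. Let $h_{a,b,\omega}$ be the polynomial of Lemma~\ref{lem:lucas} for these integers. M\"obius inversion computes its coefficients from its values on the $N+1$ points of Hamming weight at most $D$, in time $\poly(N,q)$.

Suppose $(a,b)$ encrypts $\mu$ with noise at most $q/8$. Then $d_0+\sum_id_iu_i=jq+\mu q/2+q/4+e'$ for some integer $j$ and some $|e'|\le q/8$. The $c_i$ are independent, $\E c_i=2Dd_i/q$, and each $c_i$ takes at most two consecutive values. Hence $X:=c_0+\sum_ic_iu_i$ satisfies
\[
\E X\in2jD+\mu D+[D/4,\,3D/4].
\]
By Hoeffding's inequality and~\eqref{eq:D},
\[
\Pr\bigl[|X-\E X|\ge D/4\bigr]\le2\exp\Bigl(-\frac{D^2}{8(L+1)}\Bigr)\le\eta .
\]
Outside this event, $X\in2jD+\mu D+(0,D)$, so $h_{a,b,\omega}(u)=\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:eval}}

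For $X\in\Z_q^{(\ell+1)\times w}$, let $G^{-1}(X)\in\{0,1\}^{w\times w}$ be the matrix of binary digits of $X$, so that $G\,G^{-1}(X)=X$.

We first evaluate a layered branching program $F$ of length $L$ whose $i$-th layer reads the $i$-th input bit. Assign matrices to its nodes, starting from the last layer. A sink with output $\mu$ receives $\mu G$. A node in layer $i$, whose successors on inputs $0$ and $1$ have matrices $X_0$ and $X_1$, receives
\[
X:=X_0+C_i\,G^{-1}(X_1-X_0).
\]
By Definition~\ref{def:circ},
\[
\bar s^\top X=\bar s^\top X_0+u_i\bar s^\top(X_1-X_0)+e_i^\top G^{-1}(X_1-X_0)
=\bar s^\top X_{u_i}+e_i^\top G^{-1}(X_1-X_0).
\]
The entries of the last term have absolute value at most $wB$. Follow the path of the input $u$. The matrix $X$ at the source then satisfies $\|\bar s^\top X-F(u)\bar s^\top G\|_\infty\le LwB$. The last entry of $\bar s^\top G$ is $q/2$, so the last column of $X$ encrypts $F(u)$ with noise at most $LwB$. The running time is polynomial in $L$ and the width.

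Now start from $(a,b)=(0,0)$, which encrypts $0$, and process the monomials of $z$ one at a time. For a monomial with index set $P$, the function
\[
F(u'):=\Dec_{a,b}(u')+\prod_{i\in P}u_i'\pmod2
\]
has a program as above of width $2q$. Its state holds the partial sum in~\eqref{eq:dec} and the partial product. Replace $(a,b)$ by the resulting encryption of $F(u)$. After each step the noise is at most $LwB\le q/8$, so the next step decrypts correctly. By induction, $(a,b)$ encrypts the sum at $u$ of the monomials processed so far. There are at most $N+1$ steps, and $L\le N$. \qed

\subsection{Proof of Lemma~\ref{lem:dense}}

Draw $z\in\PD$, $r\in\{0,1\}^{3L}$ and $\omega$ independently and uniformly. Let $(a_z,b_z)$ be the pair from Lemma~\ref{lem:eval}, and output
\[
v:=z+h_{a,b,\omega},\qquad\text{where }(a,b):=(a_z+Ar,\ b_z+\ip{p,r}).
\]
We have $\ip{p,r}-\ip{Ar,s}=\ip{e,r}$ and $w\le2L$. So $(a,b)$ encrypts $z(u)$ with noise at most
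\[
LwB+3LB\le3L^2B\le q/8 .
\]
Since $\omega$ is independent of $(z,r)$, Lemma~\ref{lem:poly} gives $\Pr[v(u)\ne0]\le\eta$.

For the density bound, fix $v_0$ and condition on $\omega$. If $v=v_0$, then for some $(a',b')\in\Z_q^\ell\times\Z_q$ we have
\[
z=v_0+h_{a',b',\omega}\qquad\text{and}\qquad Ar=a'-a_z .
\]
For fixed $(a',b')$, the first event has probability $2^{-(N+1)}$ and determines $a_z$. Given the first event, the second has probability at most $2q^{-\ell}$ by (G1). Summing over the $q^{\ell+1}$ pairs gives $\Pr[v=v_0]\le2q\cdot2^{-(N+1)}$. \qed

\subsection{Proof of Lemma~\ref{lem:isolate}}

Index the characters of $\F_2^{N+1}$ by vectors $\chi$. Put $\tau:=(t,1)$ and $\eta':=\Pr_{\mathcal D}[y\ne\ip{x,t}]\le\eta$. Then $\widehat{\mathcal D}(\tau)=1-2\eta'$, and $\sum_\chi\widehat{\mathcal D}(\chi)^2\le\Gamma$ by~\eqref{eq:fourier}. The distribution $\mathcal D_{t,\eta'}$ has the same Fourier coefficients as $\mathcal D$ at $0$ and $\tau$, and all its other coefficients vanish.

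Let $r:=\lceil\log_2(10^4\,\Gamma T^2)\rceil$. One trial proceeds as follows.
\begin{enumerate}
\item Choose $g_1,\dots,g_r\in\F_2^{N+1}$ and $\theta\in2^{-r}\{0,\dots,2^r-1\}$ independently and uniformly.
\item To each sample of $\mathcal D$, add a fresh uniform element of $V:=\mathrm{span}(g_1,\dots,g_r)$. Call the resulting distribution $\mathcal D'$.
\item Flip each label independently with probability $\theta$. Run the LPN algorithm on these samples, and add its output to the list.
\end{enumerate}
We have $\widehat{\mathcal D'}(\chi)=\widehat{\mathcal D}(\chi)$ if $\chi\perp V$, and $\widehat{\mathcal D'}(\chi)=0$ otherwise. The event $\tau\perp V$ has probability $2^{-r}$; condition on it. Every $\chi\notin\{0,\tau\}$ is linearly independent of $\tau$, so it is orthogonal to $V$ with conditional probability $2^{-r}$. By Markov's inequality, with conditional probability at least $1/2$,
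\[
\sum_{\chi\notin\{0,\tau\}}\widehat{\mathcal D'}(\chi)^2\le2\Gamma2^{-r}.
\]
In that case $d_{\mathrm{TV}}(\mathcal D',\mathcal D_{t,\eta'})\le1/(100T)$ by~\eqref{eq:fourier}.

Flipping turns the noise rate $\eta'$ into $\eta'+\theta(1-2\eta')$. With probability at least $2^{-r}$ over $\theta$, this is within $2^{-r}\le1/(100T)$ of $\eta$. When all these events occur, the at most $T$ samples read by the algorithm are within total variation distance $1/50$ of independent samples of $\mathcal D_{t,\eta}$. The algorithm then outputs $t$ with probability at least $1/2$.

A trial therefore succeeds with probability at least $4^{-r-1}$. After $12\cdot4^r=\poly(T,\Gamma)$ independent trials, the failure probability is at most $e^{-3}<0.1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{theorem}[Key recovery from LPN]\label{thm:reduction}
Let $\eta\in(0,1/2)$, and suppose $\LPN_{n,\eta}$ can be solved in time $T$. Let $(\ell,q,B)$ be admissible, let $D$ be as in~\eqref{eq:D}, and assume $N=\sum_{i=1}^D\binom Li\le n$. Then an algorithm running in time $\poly(T,q)$ finds the secret of every circular LWE instance with good $A$, with probability at least $0.9$.
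\end{theorem}

\begin{proof}
By~\eqref{eq:lin}, the distribution of Lemma~\ref{lem:dense} satisfies the hypotheses of Lemma~\ref{lem:isolate} with $t=t(u)$ and $\Gamma=2q$. Since $N\le n\le T$, in time $\poly(T,q)$ we obtain a list that contains $t(u)$ with probability at least $0.9$.

Read a candidate $s'$ from the degree-one coordinates of each element, and output a candidate with $\|p^\top-s'^\top A\|_\infty\le B$. The true secret passes this test. If $s'$ passes, then $\|(s-s')^\top A\|_\infty\le2B<q/4$, so $s'=s$ by (G2).
\end{proof}

For constant $\eta$ and $q\le\poly(\ell)$, we have $L=O(\ell\log\ell)$ and $N\le(L+1)^D=2^{O(\sqrt\ell\log^{3/2}\ell)}$. Taking $n=N$ proves the unconditional part of Theorem~\ref{thm:main}.

\begin{theorem}[Hardness of LPN]\label{thm:lpn}
Let $n$ be large, $\eta\in(0,1/2)$ and $R:=\log n/\log(2/\eta)\ge25$. Under Assumption~\ref{as:circ}, solving $\LPN_{n,\eta}$ requires time
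\[
n^{\Omega\left(R/(\log^2R\cdot\log\log n)\right)},
\]
where the implied constant depends only on the assumption.
\end{theorem}

\begin{proof}
Put $\lambda:=\log(2/\eta)>1$ and
\[
L_0:=\frac{\lambda R^2}{36\log^2R}=\frac{R\log n}{36\log^2R},\qquad\text{so that}\qquad\Omega(\log n)\le L_0\le\log^2n .
\]
We claim that $L\le L_0$ implies $N\le n$. Let $g:=\sqrt{L/\lambda}\le R/(6\log R)$. If $g\le6$, then $N\le2^L\le2^{36\lambda}\le e^{25\lambda}\le n$. Otherwise $D\le6g\lambda\le L$, and the usual bound on binomial sums gives
\[
N\le\Bigl(\frac{eL}{6g\lambda}\Bigr)^{6g\lambda}\le g^{6g\lambda}\le e^{R\lambda}=n .
\]

Let $C\ge1$ be such that $q\le\ell^C$ in Assumption~\ref{as:circ}, and take $\ell:=\lfloor L_0/(C\log_2L_0)\rfloor$. Then $L\le L_0$ and $q\le n$, and $\ell$ tends to infinity with $n$. By Theorem~\ref{thm:reduction} and Lemma~\ref{lem:good}, a time-$T$ algorithm for $\LPN_{n,\eta}$ gives a time-$\poly(T)$ algorithm that finds $s$ with probability above $1/2$. Hence $T\ge2^{\Omega(\ell)}$, which is the stated bound.
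\end{proof}

For constant $\eta$ we have $R=\Theta(\log n)$. For $\eta\ge n^{-1/(\log\log n)^2}$ we have $R=\Omega((\log\log n)^2)$, and the exponent tends to infinity. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:sum}}

We give a short proof for the block form that we need. Let $\beta:=1/10$ and
\[
\ell:=\Bigl\lfloor\frac{k\log_2m}{5\log_2(k\log_2m)}\Bigr\rfloor,
\]
and take $q,\alpha$ from Assumption~\ref{as:lwe}. For large $m$ we have $q^\ell\le\ell^{4\ell}\le m^{4k/5}\le m^k/16$. Since $k\le m$, we have $k=O(\ell)$, and hence $4k\alpha^2\le\beta^2$.

Consider four sources of samples $(W,\xi)$.
\begin{itemize}
\item[$H_0$:] The samples are uniform.
\item[$H_1$:] Fix independent uniform secrets $s_0,s_{j,i}\in\Z_q^\ell$. For each sample, draw a uniform $a$ and set $W_{j,i}=\ip{a,s_{j,i}}/q+e_{j,i}$ and $\xi=\ip{a,s_0}/q+e_0$. The errors are independent, with $e_{j,i}\sim\mathcal N(0,2\alpha^2)$ and $e_0\sim\mathcal N(0,\beta^2-2k\alpha^2)$.
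\item[$H_2$:] As in $H_1$, but $s_0=\sum_js_{j,J_j}$ for a uniform $J$.
\item[$H_3$:] The samples come from $\mathcal S_J$ for a uniform $J$.
\end{itemize}
Apply~\eqref{eq:hash} to the map $J\mapsto\sum_js_{j,J_j}$. The secrets in $H_1$ and $H_2$ are then within total variation distance $1/8$, and so is any number of samples. A time-$T$ distinguisher for $H_0,H_3$ with advantage $1/4$ therefore has advantage $1/16$ for the pair $H_0,H_1$ or for the pair $H_2,H_3$.

We generate each pair from a table $W^0$ that is either uniform or consists of LWE values with a common $a$, independent secrets and noise variance $\alpha^2$. For $H_0,H_1$, it suffices to add independent Gaussian noise to the entries.

For $H_2,H_3$, choose $J$. In $H_2$ we have $\xi=\sum_jW_{j,J_j}+E$, where $E:=e_0-\sum_je_{j,J_j}\sim\mathcal N(0,\beta^2)$. Given $E$, the vector $(e_{j,i})$ is Gaussian with covariance
\[
2\alpha^2I-\frac{4\alpha^4}{\beta^2}\mathbf 1_J\mathbf 1_J^\top\succeq\alpha^2I ,
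\]
where $\mathbf 1_J$ indicates the $k$ positions $(j,J_j)$. So $(e_{j,i})$ can be written as $e'+Z$, where $e'\sim\mathcal N(0,\alpha^2I)$ is independent of a Gaussian pair $(Z,E)$ with known law. Sample $(Z,E)$ and output $W:=W^0+Z$ and $\xi:=\sum_jW_{j,J_j}+E$. This gives $H_2$ if $W^0$ is an LWE table, and $H_3$ if $W^0$ is uniform.

A hybrid argument over the at most $km+1$ secrets now gives an LWE distinguisher with running time $\poly(T)$ and advantage at least $1/(16(km+1))$. Since $T\ge km$, Assumption~\ref{as:lwe} implies $T\ge2^{\Omega(\ell)}$. \qed

\subsection{Proof of Theorem~\ref{thm:plain}}

In both parts, we turn a sample $(W,\xi)$ into an example that depends only on $W$ and a label $Y\in\{\pm1\}$ that depends only on $\xi$, using fresh randomness. We pad the example to length $n$ with random bits. For uniform $(W,\xi)$, the label will be an independent fair sign, so every hypothesis has correlation zero with it.

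Under $\mathcal S_J$, we show that a successful learner outputs a hypothesis with correlation at least $1/n$. Testing the hypothesis on $O(n^2)$ fresh samples then distinguishes the two cases with advantage $1/4$, in time $\poly(T)$, and Lemma~\ref{lem:sum} applies. Put $\kappa:=\E\cos(2\pi E)=e^{-\pi^2/50}>0.82$.

\begin{proof}[Proof of (i)]
Let $m:=\lfloor n/k\rfloor$. Write $W_{j,i}=x_{j,i}/2+1/4+U_{j,i}$, with $x_{j,i}\in\{0,1\}$ and $U_{j,i}\in[-1/4,1/4)$. All these variables are independent and uniform. The example is $x$, and $Y$ is drawn with mean $\cos(2\pi(\xi-k/4))$. Since $\E e^{2\pi iU_{j,i}}=2/\pi$, under $\mathcal S_J$ we have
\[
\E[Y\mid x]=\kappa\,(2/\pi)^k\,(-1)^{\sum_jx_{j,J_j}} .
\]
This is a parity of weight $k$ with independent noise. Its bias $\kappa(2/\pi)^k$ exceeds $2^{-k}$, and further random flips lower it to exactly $2^{-k}\ge1/n$. Lemma~\ref{lem:sum} gives the bound, because $\log(k\log m)=O(\log\log n)$.
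\end{proof}

\begin{proof}[Proof of (ii)]
For a small absolute constant $c>0$, set
\[
k:=\lfloor c\Lambda/\log\Lambda\rfloor,\quad P:=\lceil10\sqrt k\rceil,\quad M:=\lceil P^2\log P\rceil,\quad K:=kM,\quad\theta:=\pi/P,
\]
and $m:=\lfloor n/K\rfloor$. Choose $\Lambda_0$ so that $k\ge2$. Since $K=O(k^2\log k)=O(\sqrt n)$, we have $m\ge n^{1/3}\ge k$. Also $\Delta:=\theta^2K$ satisfies $1\le\Delta=O(k\log k)=O(c\Lambda)$.

\emph{Encoding.} For uniform $z\in\{\pm1\}^M$, let $|z|$ be the number of entries equal to $1$. The nontrivial Fourier coefficients of $|z|\bmod P$ have absolute value at most $\cos(\pi/P)^M\le P^{-4}$. By~\eqref{eq:fourier}, its law is within total variation distance $P^{-3}$ of uniform. A maximal coupling therefore gives an efficient randomized map from a uniform $W\in\T$ to an exactly uniform $z$, such that $|z|\equiv\lfloor PW\rfloor\pmod P$ except with probability $P^{-3}$. Apply this map independently to all entries of the table. This produces a uniform example. Draw $Y$ with mean $\cos(2\pi\xi)$, so that $\E Y=0$.

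\emph{Correlation with a wave.} For one entry, let $H(W):=\E[e^{2\pi i(|z|+1/2)/P}\mid W]$ and $\widehat H(j):=\E[H(W)e^{-2\pi ijW}]$. Then
\[
|\widehat H(1)|\ge\cos(\pi/P)-2P^{-3}\ge1-0.06/k,\qquad|\widehat H(-1)|^2\le1-|\widehat H(1)|^2\le0.06 .
\]
Let $S$ be the sum of the $K$ bits in the hidden blocks $(j,J_j)$. A block has sum $2|z|-M$, so $e^{i\theta S}$ is, up to a constant phase, the product of $e^{2\pi i(|z|+1/2)/P}$ over these blocks. Hence
\[
\bigl|\E[Ye^{i\theta S}]\bigr|=\frac\kappa2\,\bigl|\widehat H(1)^k+\widehat H(-1)^k\bigr|\ge0.41\,(0.94-0.06)>\frac13 .
\]

\emph{Smoothing.} Let $S'$ be the sum of the same bits after each is flipped with probability $\sigma$. Put $\rho:=1-2\sigma\ge0.002$ and $\varphi:=\arctan(\rho^{-1}\tan\theta)=O(\theta)$. If $x'$ is the noisy copy of a bit $x$, then
\[
\E[e^{i\varphi x'}\mid x]=\cos\varphi+i\rho x\sin\varphi=\nu e^{i\theta x},\qquad\nu^{-2}=1+(\rho^{-2}-1)\sin^2\theta\le e^{O(\sigma\theta^2)},
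\]
where $\nu:=\cos\varphi/\cos\theta$. Thus $|\E[Ye^{i\varphi S'}]|\ge\nu^K/3\ge\zeta$, where $\zeta:=e^{-C\sigma\Delta}/3$ for an absolute constant $C$.

\emph{From the wave to a halfspace.} Let $\gamma:=\max_{t\in\Z+1/2}|\E[Y\sign(S'-t)]|$ and $V:=\lceil\sqrt{2K\log(8/\zeta)}\rceil$. Clip the argument of $j\mapsto e^{i\varphi j}$ to $[-V,V]$. On the integers, the clipped function is a constant plus a combination of $2V$ functions $\sign(j-t)$, with coefficients of absolute value at most $\varphi/2$. Since $\E Y=0$ and $S'$ is a sum of $K$ uniform signs, Hoeffding's inequality gives
\[
\zeta\le V\varphi\gamma+2\Pr[|S'|>V]\le V\varphi\gamma+\zeta/2 .
\]
We have $V\varphi=O(\sqrt{\Delta(1+\sigma\Delta)})$, so $\gamma\ge c_1e^{-C_1\sigma\Delta}/\sqrt\Delta$ for absolute constants $c_1,C_1>0$. As $\Delta=O(c\Lambda)$, a small enough $c$ ensures
\[
\gamma\ge4e^{-\sigma\Lambda/4}/\sqrt\Lambda\ge4\eps .
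\]
The last step is an equality for $\sigma=0$. For $\sigma>0$ it follows, as in~\cite{Sin26}, from $\eps^2=\sigma/(e^{\sigma\Lambda}-1)$ and $e^x-1\ge xe^{x/2}$.

One of the halfspaces $\pm\sign(S-t)$ therefore witnesses $\opt_\sigma\le1/2-2\eps$. A successful learner outputs a hypothesis of error at most $1/2-\eps$, whose correlation with $Y$ is at least $2\eps\ge1/n$. Lemma~\ref{lem:sum} gives running time $n^{\Omega(k/\log(k\log n))}$, which is the stated bound.
\end{proof}

\end{document}
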